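# A Short Proof of Approximate Convergence for Multi-Agent Q-Learning Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Q-Learning need not converge in a network game. The main theorem of Hussain, Belardinelli & Paccagnan (2023) states that it is nevertheless trapped in a Kullback-Leibler neighbourhood of a Quantal Response Equilibrium, whose radius is proportional to the influence bound of the game and inversely proportional to the exploration rate. We prove this from one linear differential inequality, without differentiating the divergence. The proof applies to every finite game and every such equilibrium, and removes the number of actions from the radius. The original paper describes the influence bound in two inequivalent ways. We prove the theorem for the version that its proof requires. For the other version, we show that the statement is false in general and supply the missing factor, which is the number of neighbours.

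## 1. Introduction

Exploration stabilises learning in games. In network zero-sum games, any positive amount of it brings Q-Learning to an equilibrium (Leonardos et al., 2021). In general games the dynamics may instead cycle, and one can only ask for a region in which they eventually stay.

Hussain, Belardinelli & Paccagnan (2023), henceforth HBP, give such a region in their Theorem 3.2. Their proof starts from an identity of Leonardos et al. (2021, Lemma 4.1) for the time derivative of the Kullback-Leibler (KL) divergence. It estimates the payoff term in that identity and deduces that the divergence falls outside an auxiliary set, which is defined using the divergence in both directions. It then argues that trajectories reach this set and controls their later excursions from it. We know of no other proof of the theorem, and so we ask:

*Can the trapping region be read off directly from the learning equation?*

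**Main Contributions** We show that it can. The log-odds between any two actions, measured relative to their equilibrium value, obey a damped linear equation with bounded forcing. Hence an agent's log-likelihood ratios eventually lie close to one another. One of these ratios is non-positive, so none is large, and neither is their average, which is the KL divergence. This is the whole proof. It quotes no earlier result and needs neither the identity, the reverse divergence nor the auxiliary set.

Separately, we settle which influence bound belongs in the theorem. If only one opponent may change action in its definition, the statement fails, even in games with a unique interior Nash Equilibrium. We give a counterexample and a corrected bound.

**Related Work** Log-odds coordinates for these dynamics are classical (Hofbauer, 1996; Sato & Crutchfield, 2003), and HBP use them for a local stability calculation. The idea closest to ours is that exponentially discounted scores stay bounded (Leslie & Collins, 2005; Coucheney et al., 2015; Gao & Pavel, 2021). Coucheney et al. use it to keep trajectories away from the boundary of the simplex. Geng et al. (2026, Lemma A2) similarly confine the log-odds to a box in stochastic games. These boxes are centred at zero and sized by the payoffs. Our contribution is to centre the estimate at the equilibrium, where it yields the theorem of HBP. The fact that a log-likelihood ratio is bounded by its own range is folklore.

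The method of differentiating the divergence is also used by Hussain, Belardinelli & Piliouras (2023) for nearly zero-sum games. The product of the one-opponent influence bound and the number of neighbours appears in a condition for exact convergence due to Hussain et al. (2024).

## 2. Preliminaries

A network game $\Gamma$ has agents $k=1,\dots,N$ and an edge set $\mathcal E$. Agent $k$ has a set $S_k$ of $n_k$ actions and plays a probability vector $\mathbf x_k\in\Delta_k$. We write $\Delta=\times_k\Delta_k$. An agent with a single action contributes nothing to any divergence below, so we take $n_k\ge2$. The reward of action $i$ is

$$r_{ki}(\mathbf x)=\sum_{l:(k,l)\in\mathcal E}(A^{kl}\mathbf x_l)_i ,$$

where $A^{kl}$ is the payoff matrix of $k$ against $l$. Each agent has an exploration rate $T_k>0$, and $T_{\min}=\min_kT_k$.

**Definition 2.1** (Quantal Response Equilibrium). A point $\bar{\mathbf x}\in\Delta$ is a *Quantal Response Equilibrium* (QRE) if each $\bar{\mathbf x}_k$ is proportional to the vector $\big(\exp(r_{ki}(\bar{\mathbf x})/T_k)\big)_{i\in S_k}$.

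Every QRE is interior. HBP assume that $\Gamma$ has a unique, interior Nash Equilibrium. Our upper bounds do not need this assumption, and our counterexample satisfies it.

**Influence Bound** The radius of the trapping region depends on how far opponents can move an agent's rewards.

**Definition 2.2** (Influence Bounds). The *influence bound* of $\Gamma$ is

$$\delta=\max_{k,\ i,\ s_{-k},\ \tilde s_{-k}}|r_{ki}(s_{-k})-r_{ki}(\tilde s_{-k})|,$$

where $s_{-k},\tilde s_{-k}$ are pure profiles of the opponents of $k$. The *one-opponent influence bound* $\delta_1$ is the same maximum, taken over profiles that differ for a single opponent.

Rewards at mixed profiles are averages of rewards at pure profiles. Therefore

$$|r_{ki}(\mathbf x)-r_{ki}(\mathbf y)|\le\delta\qquad\text{for all }\mathbf x,\mathbf y\in\Delta. \tag{1}$$

*Remark 2.3.* Definition 2.5 of HBP describes $\delta_1$, whereas the formula in their Remark 2.6 omits the restriction to one opponent. Their proof uses (1), with $\mathbf y=\bar{\mathbf x}$, in the last step of their equation (13). This inequality holds for $\delta$ but can fail for $\delta_1$. The two bounds coincide in two-player games. Section 3 treats $\delta$ and Section 4 treats $\delta_1$.

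**Learning Model** The smooth Q-Learning dynamics (Sato & Crutchfield, 2003; Tuyls et al., 2006) are

$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle+T_k\sum_{j\in S_k}x_{kj}\ln\frac{x_{kj}}{x_{ki}}. \tag{SQL}$$

A *trajectory* is a solution that starts in the interior of $\Delta$, where this equation is defined. Subtracting the equations for two actions $i,j$ of the same agent gives

$$\frac{d}{dt}\ln\frac{x_{ki}}{x_{kj}}+T_k\ln\frac{x_{ki}}{x_{kj}}=r_{ki}(\mathbf x)-r_{kj}(\mathbf x). \tag{2}$$

## 3. Convergence to a Neighbourhood

This section states the theorem, proves it in full, and records two by-products.

**Definition 3.1** (KL Divergence). For interior points $\mathbf x,\mathbf y\in\Delta$, set

$$D_{KL}(\mathbf y_k\|\mathbf x_k)=\sum_i y_{ki}\ln\frac{y_{ki}}{x_{ki}},\qquad D_{KL}(\mathbf y\|\mathbf x)=\sum_kD_{KL}(\mathbf y_k\|\mathbf x_k).$$

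**Theorem 3.2.** *Let $\bar{\mathbf x}$ be any QRE of $\Gamma$. Every trajectory of (SQL) satisfies*

$$\limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\le\sum_k\frac{2\delta}{T_k}\le\frac{\delta}{T_{\min}}\sum_kn_k .$$

*If $\delta>0$, then from some finite time onwards the trajectory lies in*

$$S_T=\Big\{\mathbf x\in\Delta:\ D_{KL}(\bar{\mathbf x}\|\mathbf x)\le\frac{\delta}{T_{\min}}\sum_kn_k\Big\}.$$

The set $S_T$ is the trapping region of HBP. To prove the theorem, fix an agent $k$ and write $w_i(t)=\ln\big(\bar x_{ki}/x_{ki}(t)\big)$.

**Lemma 3.3.** *Let $C=\max_{i,j}\,(w_i(0)-w_j(0))$. For all actions $i,j$ and all $t\ge0$,*

$$w_i(t)-w_j(t)\le h(t):=\frac{2\delta}{T_k}+Ce^{-T_kt}.$$

*Proof.* By Definition 2.1, $T_k\ln(\bar x_{ki}/\bar x_{kj})=r_{ki}(\bar{\mathbf x})-r_{kj}(\bar{\mathbf x})$. Subtract (2) from this and use (1). The difference $v=w_i-w_j$ then satisfies

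$$\dot v+T_kv=\big[r_{ki}(\bar{\mathbf x})-r_{ki}(\mathbf x)\big]-\big[r_{kj}(\bar{\mathbf x})-r_{kj}(\mathbf x)\big]\le2\delta .$$

Multiply by $e^{T_kt}$ and integrate. ∎

*Proof of Theorem 3.2.* Both $\mathbf x_k(t)$ and $\bar{\mathbf x}_k$ sum to one, so at each time some action $j$ has $w_j(t)\le0$. By Lemma 3.3,

$$w_i(t)\le h(t)\qquad\text{for every }i. \tag{3}$$

This keeps the trajectory in a compact subset of the interior, so it exists for all $t\ge0$. Now average with the weights $\bar x_{ki}$, dropping the non-positive term $j$. With $\mu_k=\min_i\bar x_{ki}>0$,

$$D_{KL}(\bar{\mathbf x}_k\|\mathbf x_k(t))=\sum_i\bar x_{ki}w_i(t)\le(1-\mu_k)\,h(t)\ \xrightarrow[t\to\infty]{}\ (1-\mu_k)\frac{2\delta}{T_k}. \tag{4}$$

Sum over $k$ and use $n_k\ge2$. When $\delta>0$, the factors $1-\mu_k$ make the limiting bound strictly smaller than the radius of $S_T$, which gives the last claim. ∎

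*Remark 3.4.* The proof uses only one property of the game: that $|r_{ki}(\mathbf x)-r_{ki}(\bar{\mathbf x})|\le\delta$ for the agent under consideration. It therefore applies to every finite normal-form game. Moreover, $\delta$ may be replaced, agent by agent, with any number that has this property.

**Corollary 3.5.** *In the setting of Theorem 3.2, for every agent $k$ and action $i$,*

$$\liminf_{t\to\infty}x_{ki}(t)\ge\bar x_{ki}\,e^{-2\delta/T_k},\qquad \limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}_k\|\mathbf x_k(t))\le\frac{\delta^2}{2T_k^2}.$$

*Proof.* The first bound follows by exponentiating (3). For the second we use a step familiar from differential privacy (Cesar & Rogers, 2021). The lemma of Hoeffding (1963) states that $\mathbb Ee^Z\le\exp(\mathbb EZ+h^2/8)$ whenever $Z$ takes values in an interval of length $h$. Let $Z=-w_i(t)$, with $i$ drawn from $\bar{\mathbf x}_k$. Then $\mathbb Ee^Z=1$ and $\mathbb EZ=-D_{KL}(\bar{\mathbf x}_k\|\mathbf x_k(t))$. By Lemma 3.3, the divergence is at most $h(t)^2/8$. ∎

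**Discussion.** Each agent is confined separately, by its own exploration rate and regardless of how many actions it has. The first part of Corollary 3.5 makes explicit the distance from the boundary in Corollary 3.5 of HBP. The second shows that, for large exploration rates, the radius decays as $T_{\min}^{-2}$ rather than $T_{\min}^{-1}$.

## 4. Connectivity Enlarges the Neighbourhood

It remains to decide what is true for $\delta_1$. Nothing in this section is needed for Theorem 3.2.

Let $d_k$ be the number of opponents on whom the rewards of agent $k$ depend. Changing their strategies one at a time gives $|r_{ki}(\mathbf x)-r_{ki}(\bar{\mathbf x})|\le d_k\delta_1$. Remark 3.4 and (4) then give the following.

**Corollary 4.1.** *For every QRE $\bar{\mathbf x}$ and every trajectory,*

$$\limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\le2\delta_1\sum_k\frac{(1-\mu_k)\,d_k}{T_k}.$$

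The radius $\frac{\delta_1}{T_{\min}}\sum_kn_k$ is thus valid whenever $2(1-\mu_k)d_k\le n_k$ for all $k$. This covers both named examples of HBP. Their Network Chakraborty game has $d_k=1$ and $n_k=2$. Their Network Shapley game has $d_k\le2$ and $n_k=3$, with $\mu_k=1/3$ at its uniform QRE. In general, however, the factor $d_k$ cannot be dropped.

**Network Jordan Game** Our example is assembled from copies of the three-player matching pennies game of Jordan (1993). Every agent has two actions. We say that $k$ *watches* $l$ if

$$A^{kl}=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},$$

and we set all other payoff matrices to zero. The game $\Gamma_M$ has $6M$ agents $(c,a)$, where $c\in\{1,\dots,2M\}$ labels a triangle and $a\in\mathbb Z/3\mathbb Z$ labels a position in it.

- Every agent $(c,a)$ watches $(c,a-1)$.
- The agents with $c\le M$, called *leaders*, watch nobody else.
- The agents with $c>M$, called *followers*, also watch the $M$ leaders in position $a-1$.

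For every $M$, we have $\delta_1=2$.

**Lemma 4.2.** *The uniform profile $\bar{\mathbf x}$ is the only Nash Equilibrium of $\Gamma_M$. It is also the only QRE, for any positive exploration rates.*

**Theorem 4.3.** *There is a constant $\eta>0$ such that, for every $M$, some trajectory of (SQL) in $\Gamma_M$ with all $T_k=1/4$ satisfies*

$$\limsup_{t\to\infty}D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\ge\eta M^2-15M .$$

*Since $\frac{\delta_1}{T_{\min}}\sum_kn_k=96M$, Theorem 3.2 becomes false if $\delta$ is replaced by $\delta_1$, or by any fixed multiple of $\delta_1$.*

Both proofs are in Appendix A. The leaders keep oscillating, and each follower feels $M$ of them at once. Corollary 4.1 gives the upper bound $24M(M+2)$ for this game, so it has the correct order in $M$.

## 5. Conclusion

The trapping theorem for smooth Q-Learning follows from the linear damping of log-odds, once these are measured from the equilibrium. This argument is shorter than the original, needs no assumption of uniqueness or network structure, and gives a smaller radius. The relevant measure of influence is that of all opponents together, and the influence of a single opponent is not enough. We have not considered the results of HBP on payoff performance.

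## A. Proofs for Section 4

Write $m_k=x_{k1}-x_{k2}$, and let $\sigma_k$ be the sum of $m_l$ over the agents $l$ that $k$ watches. Then $r_{k1}=-\sigma_k$ and $r_{k2}=\sigma_k$.

*Proof of Lemma 4.2.* At a Nash Equilibrium or a QRE, a strictly better action receives strictly greater probability. So whenever $\sigma_k\ne0$, the number $m_k$ is non-zero and has the opposite sign.

In a triangle of leaders, $\sigma_{(c,a)}=m_{(c,a-1)}$. A non-zero value of $m$ would therefore change sign three times on its way round the triangle, which is impossible. Hence $m=0$ for all leaders. The relation $\sigma_{(c,a)}=m_{(c,a-1)}$ then holds for the followers too, and the same argument applies to them.

Conversely, all rewards vanish at the uniform profile, so it is both a Nash Equilibrium and a QRE. ∎

*Proof of Theorem 4.3.* Put $\theta_k=\frac12\ln(x_{k1}/x_{k2})$. Then $m_k=\tanh\theta_k$, and

$$D_{KL}(\bar{\mathbf x}_k\|\mathbf x_k)=\ln\cosh\theta_k\ge|\theta_k|-\ln2. \tag{5}$$

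By (2), the dynamics are $\dot\theta_k=-\sigma_k-\theta_k/4$. They have solutions in which all leaders in position $a$ share a value $y_a$ and all followers in position $a$ share a value $z_a$, where

$$\dot y_a=-\tanh y_{a-1}-\tfrac14y_a,\qquad \dot z_a=-\tanh z_{a-1}-M\tanh y_{a-1}-\tfrac14z_a .$$

**Leaders** The system for $y\in\mathbb R^3$ does not involve $M$, and its solutions are bounded in forward time. Its Jacobian at the origin has eigenvalues $-\frac54$ and $\frac14\pm\frac{\sqrt3}{2}\mathrm i$.

We use the stable manifold theorem (Perko, 2001, Section 2.7). If no eigenvalue at an equilibrium of a smooth flow is purely imaginary or zero, the points that converge to the equilibrium form an immersed manifold. Its dimension is the number of eigenvalues with negative real part. Here this manifold is a curve, so it has measure zero. Choose $y(0)$ outside it. Then

$$\eta:=\limsup_{t\to\infty}\sum_a|y_a(t)|>0,$$

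and $\eta$ does not depend on $M$.

**Followers** Choose $z(0)=My(0)$. The difference $e_a=z_a-My_a$ satisfies

$$\dot e_a=-\tanh z_{a-1}-\tfrac14e_a,\qquad e_a(0)=0,$$

so $|e_a(t)|\le4$ for all $t\ge0$. There are $M$ followers in each position, and the leaders contribute non-negative terms to the divergence. Hence (5) gives

$$D_{KL}(\bar{\mathbf x}\|\mathbf x(t))\ge M\sum_a\big(M|y_a(t)|-4-\ln2\big)\ge M^2\sum_a|y_a(t)|-15M .$$

Taking the upper limit proves the bound. For $M>111/\eta$, it exceeds $96M$. For any fixed multiple of $96M$, it exceeds that multiple once $M$ is large enough. ∎
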